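# From Detection to Clustering in High-Dimensional Gaussian Mixtures: A Quasi-Polynomial Ensemble Reduction with Arbitrarily Small Loss of Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for cluster ensembles usually assume that the members are noisy copies of the true partition. We model the data instead, and let the base algorithm be an arbitrary black box. The data are $n$ points from $k$ equally likely spherical Gaussian clusters with random centers, in dimension proportional to $n$. Suppose the base algorithm merely distinguishes such data from pure noise, with constant power and vanishing false alarm rate. Alternatively, suppose it predicts whether two points share a cluster with correlation $K/\sqrt n$, for a large constant $K$. We prove that $n^{O(\log n)}$ runs on perturbed data can then be combined into a partition that beats chance by a constant margin, at any strictly larger signal-to-noise ratio. If $k$ exceeds an absolute constant, this partition is arbitrarily close to Bayes-optimal. Hence detection and clustering have the same threshold in quasi-polynomial time. No hardness conjecture is used.

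## 1 Introduction

Cluster ensembles promise to turn weak clusterings into a strong one. Topchy, Law, Jain and Fred [18] argued that voting recovers the true partition whenever each member is better than random. They modeled members as independently corrupted copies of the truth, because the output of a real algorithm is hard to describe. Later guarantees also place assumptions on the distribution of the members [12, 19]. This leaves open whether *every* algorithm that beats chance can be made strong.

The question has a precise form for high-dimensional Gaussian mixtures. With many clusters, there is a range of signal strengths in which exhaustive search finds the clusters and spectral methods fail [1, 13]. Message passing is predicted to lose a small initial advantage in this range [13]. Earlier work gives several partial answers in related models:

- In block models, belief propagation turns a constant advantage into optimal accuracy, sufficiently far above the spectral threshold [10, 16].
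- Recovery can be used for detection, which yields conditional lower bounds [6, 14]. We need the opposite direction.
- Hardness amplification is known for planted clique [11, 17].
- Sharp limits in spiked matrix models are known for low-degree polynomials [8, 15], but not for arbitrary algorithms.

We show that the ability to detect clusters is already enough to find them. A black-box test for the balanced mixture of section 2.1 yields a partition with constant advantage. For all large $k$ it yields a nearly Bayes-optimal one. The same holds for a pair predictor with correlation $K/\sqrt n$, which is the smallest order possible, and for a clustering algorithm with accuracy $1/k+Kn^{-1/4}$. The price is $n^{O(\log n)}$ runs and an arbitrarily small increase of the signal-to-noise ratio.

The main difficulty is that all runs may share their errors, so plain voting need not help. We therefore let the algorithm vote on synthetic objects, and deduce what it knows about the cluster centers. Below the spectral threshold, it must know more about the centers than about the labels. Repeating the argument with synthetic features, and alternating, multiplies the advantage.

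Several ingredients are borrowed. Removing one object at a time is the cavity method, which El Alaoui, Krzakala and Jordan [7] used to relate detection to recovery for spiked Wigner matrices when computation is unlimited. Guessing a little side information goes back to Goldreich and Levin [9]. Finding the relevant subspace of a function from smoothed gradients follows De, Mossel and Neeman [5]. Equation (9) below is the state evolution equation of [13].

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Constants $c,C>0$ do not depend on $n$, which is always taken large. Algorithms are randomized, use real arithmetic, and know the parameters of the model.

## 2 Consensus from a vanishing advantage

Section 2.1 defines the model, and section 2.2 shows that an ensemble makes a rare success typical. Sections 2.3–2.5 produce such a success from a very weak base algorithm.

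### 2.1 Data generation model

Let $\pi$ be a finitely supported law on $\mathbb R^r$ with mean $0$ and covariance $I$. The data at *strength* $\lambda$ are

$$Y=\theta\,UV^{\top}+W\in\mathbb R^{n\times d},\qquad \theta^2=\lambda/\sqrt{nd},\qquad n/d\to\alpha\in(0,\infty).\tag{1}$$

The rows $u_i$ of $U$ are i.i.d. from $\pi$. The matrices $V\in\mathbb R^{d\times r}$, with rows $v_j$, and $W$ are standard Gaussian. All three matrices are independent. Object $i$ is the row $y_i$, and its cluster center is $\theta Vu_i$. Always $\theta\|U\|\le C$, and $\theta\|V\|\le C$ except with probability $e^{-cn}$.

In the *balanced mixture*, $r=k-1$ and $\pi$ is uniform on the vertices $\xi_1,\dots,\xi_k$ of a regular simplex, with $\langle\xi_i,\xi_j\rangle=k\mathbf 1[i=j]-1$. A partition is coded by a matrix $X$ whose rows are vertices. Its *accuracy* is the fraction of correct labels under the best re-labeling $\sigma$, namely

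$$\tfrac1k\big(1+\max_\sigma\langle X^\sigma,U\rangle/n\big).\tag{2}$$

We use three elementary operations.

- *Jittering* replaces $Y$ by $\rho Y+\sqrt{1-\rho^2}Z$, with $Z$ fresh Gaussian noise. The strength becomes $\rho^2\lambda$.
- *Splitting* mixes $Y$ orthogonally with fresh noise matrices. It gives copies that are independent given $U,V$, with any strengths that sum to $\lambda$.
- *Swapping* row 1 with a uniformly random row turns an estimate of all rows into an estimate of row 1 with the same average performance. Conversely, a rule for row 1 applies to every row. The same holds for columns.

The base algorithm $\mathcal A$ will satisfy one of the following conditions at strength $\lambda$, for all large $n$.

**(T)** It accepts with probability at least $p_0$, but accepts pure noise $Y=W$ with probability at most $\eta$.

**(P)** It outputs a number $b$ with $\mathbb Eb^2\le1$ and $\mathbb E[b\langle u_1,u_2\rangle]\ge K/\sqrt n$.

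**(C)** The mixture is balanced, and it outputs a partition with expected accuracy at least $1/k+Kn^{-1/4}$.

Intermediate algorithms will receive side information. A *row hint* is $\theta Va+g/\sqrt2\in\mathbb R^d$, and a *column hint* is $\theta Ua+g/\sqrt2\in\mathbb R^n$. Here $g$ is fresh standard Gaussian noise. The *query* $a\in\mathbb R^r$ is drawn independently of the data, and is either bounded by a constant or standard Gaussian. The query and the coins that produced it count as part of the hint. Swapping also acts on the coordinates of hints. A *fake* hint omits the signal term, so any algorithm can generate one.

**Lemma 2.1.** *Suppose an algorithm with $h=O(\log n)$ hints achieves an event with probability $p\ge n^{-O(1)}$. With fake hints it achieves the event with probability at least $e^{-Ch}(p/2)^C$.*

*Proof.* Outside an event of probability $p/2$, we have $\theta\|V\|\le C$ and $\sum|a|^2\le C(h+\log(2/p))$. Given such $U,V$ and queries, the likelihood ratio of true to fake hints has second moment at most $\exp(C\sum|a|^2)$. Apply Cauchy–Schwarz. ∎

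### 2.2 Ensemble generation by jittering

Let $S(X;U,V)$ be a real score for an output $X$. Call it *regular* if, for each $\varepsilon>0$, adding standard Gaussian matrices to $U$ and $V$ changes it by more than $\varepsilon$ with probability at most $e^{-c_\varepsilon n}$, uniformly in $X,U,V$. The accuracy (2) is regular. So are $|\Pi V|/\sqrt d$, $|\Pi Ve|/\sqrt d$ and their analogues for $U$, where $\Pi$ is a projection of bounded rank and $e$ is a unit vector.

**Lemma 2.2.** *Let $\lambda<\lambda'$ and $\varepsilon>0$. Suppose an algorithm without hints has regular score at least $t$ with probability $p\ge n^{-O(1)}$ at strength $\lambda$. Given data at strength $\lambda'$, run it on $(2/p)^C$ copies independently jittered to strength $\lambda$. With probability at least $1-\varepsilon$, some run has score at least $t-\varepsilon$.*

*Proof.* We first prove a claim. Let $\varphi(M)=\mathbb E_Z\Psi(MB^\top+Z)$, where $0\le\Psi\le1$, $\|B\|\le C$ and $Z$ is standard Gaussian. Let $M$ be standard Gaussian or have i.i.d. rows from $\pi$. The claim is

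$$\mathbb E\varphi\ge p\quad\Longrightarrow\quad \Pr\big(\varphi(M)\ge(p/2)^{C_\varepsilon}\big)\ge1-\varepsilon.\tag{3}$$

Put $L=-\log\varphi(M)$, and let $\nu$ be the law of $Z$ reweighted by $\Psi/\varphi$. Its relative entropy with respect to the Gaussian law is at most $L$. Hence $|\mathbb E_\nu Z|^2\le2L$, and the relative entropies $D_i$ of its row marginals $\nu_i$ sum to at most $L$. In particular $|\nabla L|^2\le CL$.

In the discrete case, changing row $i$ of $M$ shifts row $i$ of the argument of $\Psi$ by a vector $\delta$ with $|\delta|\le C$. This multiplies $\varphi$ by $\int\ell\,d\nu_i$, where $\ell(z)=e^{\langle\delta,z\rangle-|\delta|^2/2}$. We have

$$-\log\!\int\!\ell\,d\nu_i\le\tfrac12|\delta|^2+|\delta|\sqrt{2D_i},\qquad 1-\!\int\!\ell\,d\nu_i\le2e^{|\delta|^2/2}\sqrt{D_i}.$$

The first bound is Jensen's inequality. For the second, let $f$ be the density of $\nu_i$ relative to the Gaussian law, and use $1-f\le2(1-\sqrt f)$ and $\mathbb E(1-\sqrt f)^2\le D_i$. The first bound for large $D_i$ and the second for small $D_i$ show that $L$ increases by at most $C\sqrt{D_i}$.

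Now set $F=-\min(L,\beta)$. In the Gaussian case, $F$ is $\sqrt{C\beta}$-Lipschitz. In the discrete case, $\sum_i(F-\inf_{M_i}F)^2\le C\beta$. Either property gives

$$\operatorname{Var}F\le C\beta,\qquad\Pr(F\ge\mathbb EF+x)\le e^{-x^2/C\beta}$$

by [3, Theorems 3.1, 5.6 and 6.7]. With probability at least $p/2$ we have $F\ge-\log(2/p)$. For $\beta=C_\varepsilon\log(2/p)$ with $C_\varepsilon$ large, the tail bound forces $\mathbb EF\ge-\beta/2$. Chebyshev's inequality then gives $\Pr(L\ge\beta)\le\varepsilon$, which is (3).

Let $E$ be the event that one run scores at least $t-\varepsilon/2$ against $U+G$ and $V+G'$, where $G,G'$ are fresh Gaussian matrices. By regularity, $\Pr(E)\ge p/2$. So the set $\mathcal V$ of those $V$ with $\theta\|V\|\le C$ and $\Pr(E\mid V)\ge p/4$ has probability at least $p/8$.

For $V\in\mathcal V$, apply (3) to $U\mapsto\Pr(E\mid U,V)$, with $B$ formed by stacking $\theta V$ and $I$. By Markov's inequality, all but a fraction $2\varepsilon$ of the $U$ satisfy its conclusion for half of $\mathcal V$. These $U$ have $\Pr(E\mid U)\ge(p/2)^C$. Next apply (3) in $V$, and then in $W$. With probability $1-4\varepsilon$ we obtain $\Pr(E\mid U,V,W)\ge(p/2)^{C}$. Regularity removes $G,G'$ at a cost of $e^{-cn}$, and independent repetition finishes the proof. ∎

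### 2.3 Predictors from weak algorithms

A *row predictor* is an algorithm, possibly with hints, whose output $f\in\mathbb R^r$ satisfies $\mathbb E|f|^2\le1$ and, on every input, $|f|\le n^4$. Its correlation is $\operatorname{cor}f=\mathbb E\langle f,u_1\rangle$. A *column predictor* is defined in the same way with $v_1$. Setting outputs longer than $n^4$ to zero changes a correlation by $O(n^{-2})$, by Hölder's inequality. We do so without further comment.

**Lemma 2.3.** *Fix $\lambda<\lambda_1$, $p_0>0$ and $K'$. If $\eta$ is small enough and $K$ is large enough, each of (T), (P), (C) gives a row predictor at strength $\lambda_1$ with correlation at least $K'/\sqrt n$. It uses one hint and polynomially many calls to $\mathcal A$.*

*Proof.* Let $\theta$ correspond to $\lambda_1$. The input of $\mathcal A$ is always jittered by the factor $\rho=\sqrt{\lambda/\lambda_1}$.

*(C) implies (P).* Re-labelings act orthogonally, so (2) gives $\mathbb E|X^\top U|^2\ge k^2K^2n^{3/2}/r$. Randomly permute the rows before calling $\mathcal A$, and take $b=\langle x_1,x_2\rangle/r$. Then

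$$\mathbb E[b\langle u_1,u_2\rangle]=\frac{\mathbb E|X^\top U|^2-nr^2}{rn(n-1)}\ge\frac{K^2}{\sqrt n}.$$

*Case (P).* Let $b_j$ be the output for the pair $(1,j)$. Take a column hint $z$ with Gaussian query $a$, and put $f=n^{-1/2}a\sum_{j\ge2}b_jz_j$. Then $\mathbb E|f|^2\le C$ and $\mathbb E\langle f,u_1\rangle\ge\theta K(n-1)/n\ge cK/\sqrt n$. Rescale $f$.

*Case (T).* Let $H(Y)$ be the probability that $\mathcal A$ accepts a jittered copy of $Y$, and put $\psi=\log(1+H/\eta)$. The gradient bound in Lemma 2.2 gives $|\nabla H|\le CH\sqrt{\log(1/H)}$, so $|\nabla\psi|\le C\sqrt{\log(1/\eta)}$. Let $Y_\tau$ be $Y$ jittered by a uniformly random factor $\tau\in[0,1]$. Integration in the signal, followed by concavity of the logarithm, gives

$$\theta\,\mathbb E\langle\nabla\psi(Y_\tau),UV^\top\rangle=\mathbb E\psi(Y)-\mathbb E\psi(W)\ge p_0\log(1/\eta)-\log2.$$

Both $H$ and $\nabla H$ are averages over the jitter, the latter weighted by a multiple of $Z$. Polynomially many runs therefore estimate $\nabla\psi(Y_\tau)$ with root mean square error $1/n$. Project the estimate onto the ball of radius $C\sqrt{\log(1/\eta)}$, and call it $\Gamma$.

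Take a row hint $z$ with Gaussian query $a$, and estimate $u_i$ by $\sqrt n(\Gamma z)_i\,a$. After swapping, the second moment is at most $C\log(1/\eta)$. The correlation is at least $(p_0\log(1/\eta)-1)/\sqrt n$. Rescale, and take $\eta$ small. ∎

### 2.4 One round of voting

**Lemma 2.4.** *For each $\delta>0$ there are constants $M,\varepsilon_0,C$ with the following property. Let $f$ be a row predictor with $h\le\log^2n$ hints, whose queries are Gaussian or lie in the convex hull of $\operatorname{supp}\pi$. With $M+1$ more such hints and polynomially many calls to $f$, we can compute $x\in\mathbb R^d$ and $f'\in\mathbb R^r$ such that one of the following holds.*

*(a) With probability at least $n^{-C}$, $\;|V^\top x|^2>\varepsilon_0d|x|^2$.*

*(b) $f'$ is a column predictor, and*
$$\operatorname{cor}f\le(1+\delta)\,\theta\sqrt d\,\operatorname{cor}f'+C\sqrt{(h+1)/n}.$$

*If $f$ is a column predictor, then (b) always holds for a row predictor $f'$, with $\theta\sqrt n$ in place of $\theta\sqrt d$.*

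*Proof.* **The votes.** Let $y\in\mathbb R^D$ consist of row 1, followed by $\sqrt2$ times the first coordinates of the column hints. Condition on $V$, on the queries, and on all inputs of $f$ other than $y$. Call this information $\mathcal G$. Then

$$y=Bu_1+w,\qquad B=\begin{pmatrix}\theta V\\B'\end{pmatrix},$$

where $u_1\sim\pi$ and the standard Gaussian $w$ are independent of $\mathcal G$. The block $B'$ is known, and its rows are the vectors $\sqrt2\theta a^\top$.

Write $f(y)$ for the output when $y$ is substituted and the other inputs are kept. Let $\bar f(y)$ be its mean over internal coins. Define

$$G(\mu)=\mathbb E_w\bar f(\mu+w),\qquad N(\mu)^2=\mathbb E_w|\bar f(\mu+w)|^2,\qquad\kappa^2=\mathbb E_uN(Bu)^2.$$

Note that $\mathbb E\kappa^2\le1$.

One new row hint with query $a$, together with $B'$, yields $z\sim\mathcal N(Ba,I/2)$. Draw $P=n^{12}$ standard Gaussian vectors $g_i$, and collect the votes $f_i=f(z+g_i/\sqrt2)$. Put

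$$J_1(a)=\frac{\sqrt2}P\sum_ig_if_i^\top,\qquad J_2(a)=\frac2P\sum_if_i\otimes(g_ig_i^\top-I).$$

These are matrices of sizes $D\times r$ and $rD\times D$. Gaussian integration by parts shows that they are unbiased for $\nabla G(Ba)$ and $\nabla^2G(Ba)$. Given $z$, their variances are at most $1/n$.

Expand $\bar f(Ba+\cdot)$ in Hermite polynomials. In the mean squares of $\mathbb E[J_1\mid z]$ and $\mathbb E[J_2\mid z]$, degree $l$ receives the weights $l2^{1-l}\le1$ and $l(l-1)2^{2-l}\le3$. Hence, given $\mathcal G$ and $a$,

$$\mathbb E|J_1(a)|^2\le N(Ba)^2+1/n,\qquad\mathbb E|J_2(a)|^2\le3N(Ba)^2+1/n.\tag{4}$$

Unless (a) holds, we shall compute a matrix $X\in\mathbb R^{D\times r}$ with

$$\operatorname{cor}f=\mathbb E\langle X,B\rangle,\qquad\mathbb E|X|^2\le(1+\delta)^2.\tag{5}$$

This implies (b). Indeed, the block $B'$ contributes at most $C\sqrt{h/n}$, by Cauchy–Schwarz. For the other block, estimate $v_j$ by $\sqrt d/(1+\delta)$ times row $j$ of $X$, and swap.

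**Column predictors.** Exchange rows and columns in the construction above. The hidden vector is now $v\sim\mathcal N(0,I)$. Integration by parts gives $\mathbb E\langle v,G(Bv)\rangle=\mathbb E\langle\nabla G(Bv),B\rangle$. By (4), $X=J_1(a)$ with a Gaussian query satisfies (5).

**Row predictors.** Let $u\sim\pi$, and let $\tau$ be uniform on $[0,1]$. Since $\mathbb Eu=0$,

$$\mathbb E_u\langle u,G(Bu)\rangle=\mathbb E_u\langle u,G(Bu)-G(0)\rangle=\langle\bar X,B\rangle,\qquad\bar X=\mathbb E_{u,\tau}\big[\nabla G(\tau Bu)\,uu^\top\big].$$

Let $X$ be the average of $M$ independent copies of $J_1(\tau u)uu^\top$. This gives the equality in (5).

Let $\mathcal E$ be the event that $\theta\|V\|\le C$ and $\|B'\|\le n^{-1/4}$. It fails with probability $n^{-\omega(1)}$. For $a$ in the convex hull of $\operatorname{supp}\pi$, we have $e^{\langle Ba,y\rangle}\le\sum_{u\in\operatorname{supp}\pi}e^{\langle Bu,y\rangle}$. Thus $N(Ba)\le C\kappa$ on $\mathcal E$. There, the variance of $X$ given $\mathcal G$ is at most $C(\kappa^2+1/n)/M$.

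It remains to bound $\bar X$. Let $u'\sim\pi$ be independent, and put $X_0=\mathbb E_{u'}\nabla G(Bu')$. Bessel's inequality gives $|X_0|\le\kappa$. Because $\mathbb Euu^\top=I$,

$$\bar X-X_0=\mathbb E_{u,u',\tau}\big[(\nabla G(\tau Bu)-\nabla G(Bu'))\,uu^\top\big].$$

Let $a$ be uniform on the segment from $u'$ to $\tau u$. Integration along this segment and Jensen's inequality give

$$|\bar X-X_0|^2\le C\,\mathbb E\big[\,|J_2(a)B|^2\mid\mathcal G\,\big].\tag{6}$$

Define $x$ as the first $d$ coordinates of a uniformly random row of $J_2(a)$. Suppose (a) fails. Then, except with probability $rDn^{-C}$, every row gives $|V^\top x|^2\le\varepsilon_0d|x|^2$. On $\mathcal E$ this implies

$$|J_2(a)B|^2\le2\big(\theta^2d\,\varepsilon_0+n^{-1/2}\big)|J_2(a)|^2.$$

All our matrices have polynomially bounded moments. The exceptional events therefore contribute $o(1)$ once the exponent in (a) is large. By (4) and (6),

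$$(\mathbb E|X|^2)^{1/2}\le1+C_1\sqrt{\varepsilon_0}+C_1/\sqrt M+o(1),$$

with $C_1$ independent of $\varepsilon_0$ and $M$. Taking $\varepsilon_0$ small and $M$ large proves (5). ∎

### 2.5 Analysis of repeated rounds

Let $\lambda<\lambda'$. If $\lambda'>1$, the leading right singular vector $x$ of $Y$ has $|V^\top x|^2\ge cd$ with probability tending to one [2]. Otherwise choose $\lambda<\lambda_1<\lambda_2<\lambda'\le1$, and choose $\delta$ so that $\chi=(1+\delta)\sqrt{\lambda_1}<1$.

Start at strength $\lambda_1$ with the predictor $f_0$ of Lemma 2.3. Apply Lemma 2.4 for $T=C\log n$ rounds. Calls to a predictor reuse its hints, so round $t$ involves $O(t+1)$ hints. The factors of two consecutive rounds multiply to $(1+\delta)^2\theta^2\sqrt{nd}=\chi^2$. If (b) held in every round, we would have

$$\operatorname{cor}f_0\le C\sum_{t\ge0}\chi^t\sqrt{(t+1)/n}+C\chi^T\le C_2/\sqrt n.$$

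Here $C_2$ does not depend on $f_0$. Take $K'>C_2$. Then (a) must hold in the first round where (b) fails.

Choose a round at random, use fake hints, and normalize its vector $x$. By Lemma 2.1, we get $|V^\top x|^2\ge\varepsilon_0d$ with probability $n^{-O(1)}$. Each round multiplies the running time by a fixed polynomial, so the total is $n^{O(\log n)}$.

Finally, split the data into strengths $\lambda_2$ and $\lambda'-\lambda_2$. On the first copy, Lemma 2.2 gives polynomially many unit vectors. With probability $1-\varepsilon/2$, one of them has $|V^\top x|^2\ge\varepsilon_0d/4$. The second copy $Y'$, with parameter $\theta'$, satisfies

$$|Y'x|^2=n+\theta'^2n|V^\top x|^2+o(n)$$

for all these vectors at once, with probability tending to one. Selecting the maximizer proves the following.

**Theorem 2.5.** *Fix $\pi$, $\alpha$, $p_0>0$ and $0<\lambda<\lambda'$ in model (1). There are $\eta,K,c>0$ such that the following holds whenever $\mathcal A$ satisfies (T), (P) or (C) at strength $\lambda$. For each $\varepsilon>0$, some algorithm using $n^{O(\log n)}$ operations and calls to $\mathcal A$ finds, at strength $\lambda'$, a unit vector $x$ with $|V^\top x|^2\ge cd$. It succeeds with probability at least $1-\varepsilon$ for all large $n$.*

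## 3 Consensus as the optimal partition

From now on the mixture is balanced. We show that the best attainable overlaps satisfy a fixed-point equation. For large $k$, a convexity property then leaves only one possible solution.

### 3.1 Definitions

Let $\mathcal C$ be the class of algorithms using $n^{O(\log n)}$ operations and calls to $\mathcal A$. Sections 3.1 and 3.2 also apply to the class of all algorithms. Since limits need not exist, we take them along a fixed free ultrafilter on the values of $n$. Section 3.5 removes this device.

Consider algorithms in $\mathcal C$, without hints, that output a projection $\Pi$ of rank bounded independently of $n$. Define

$$q_V(\lambda)=\sup\lim\frac{\mathbb E|\Pi V|^2}{rd},\qquad q_U(\lambda)=\sup\lim\frac{\mathbb E|\Pi U|^2}{rn}.$$

Jittering shows that both functions are nondecreasing. Call $\lambda$ *generic* if both are continuous there. All but countably many strengths are generic.

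An algorithm is *aided* if it uses boundedly many hints with bounded queries. Row hints with queries $\zeta e_1,\dots,\zeta e_r$ provide a *reference* $R=V+Z/(\sqrt2\zeta\theta)$. For a projection of bounded rank computed without $R$, we have $\mathbb E|\Pi(R-V)|^2/d=O(\zeta^{-2})$. This is arbitrarily small for large $\zeta$. Column hints give a reference for $U$ in the same way.

At generic $\lambda$, the projection of any aided algorithm in $\mathcal C$ satisfies, for every $\varepsilon>0$,

$$\lim\Pr\big(V^\top\Pi V/d\preceq(q_V+\varepsilon)I\big)=1,\tag{7}$$

and likewise for $U$. To see this, suppose it fails. Then some unit vector $e$ in a finite net has $|\Pi Ve|^2/d\ge q_V+\varepsilon/2$ with positive limiting probability. Apply Lemmas 2.1 and 2.2, and take the span of the boundedly many outputs. At every larger strength, this gives a projection $\Pi'$, computed without hints, with $\lim\mathbb E|\Pi'Ve|^2/d\ge q_V+\varepsilon/4$.

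The symmetries $O$ of the simplex act irreducibly on $\mathbb R^r$. The map $(U,V)\mapsto(UO,VO)$ preserves both $Y$ and the joint law. So $\mathbb E[V^\top\Pi'V]$ is a multiple of $I$, and the continuity of $q_V$ is contradicted.

### 3.2 Analysis of a single object

Consider finitely many decisions $\omega$, with payoffs $\ell(u,\omega)$ affine in $u$. Let $\operatorname{val}(S)$ be the best expected payoff after observing $S^{1/2}u+g$, with $g$ standard Gaussian. This function is bounded, continuous and monotone in the matrix $S\succeq0$.

**Lemma 3.1.** *At generic $\lambda$, the supremum of $\lim\mathbb E\,\ell(u_1,f)$ over aided decision rules $f\in\mathcal C$ is $\operatorname{val}(\lambda q_VI/\sqrt\alpha)$. The same holds for $v_1$, with the Gaussian prior and the matrix $\lambda\sqrt\alpha\,q_UI$.*

*Proof.* We treat $u_1$, with $B=\theta V$. The argument for $v_1$ is identical, with $B=\theta U$.

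*Lower bound.* Assume $q_V>0$, since otherwise a constant decision suffices. Choose $\Pi$ within $\varepsilon$ of the supremum defining $q_V$. By (7), $\lim\mathbb E\|V^\top\Pi V/d-q_VI\|\le r\varepsilon$.

Now compute $\Pi$ with row 1 replaced by pure noise. By Jensen's inequality, the density of such a row is at most $e^{|B|^2/2}$ times that of a true row given $V$. The expectation above therefore stays $O(\varepsilon)$.

Put $X=\Pi R$, which is independent of $u_1$ and of the noise in row 1. Both $X^\top V/d$ and $X^\top X/d$ are close to $q_VI$. Hence, jointly with $u_1$, the statistic $X^\top y_1/\sqrt{dq_V}$ is close in total variation to $(\lambda q_V/\sqrt\alpha)^{1/2}u_1+g$. Apply the optimal rule to it.

*Upper bound.* Replace the first coordinates of the column hints by fake ones. This changes the joint law by $o(1)$ in total variation. Fix the coins of $f$ and all its inputs except row 1. For each decision $\omega$, let

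$$\varphi(y)=\mathbf 1[f(y)=\omega],\qquad H(w)=\mathbb E_g\,\varphi\big((w+g)/\sqrt2\big),\qquad G_\omega(\mu)=\mathbb E_w\,\varphi(\mu+w).$$

For independent standard Gaussian $w,g_1,\dots,g_d$, form $z=d^{-1}\sum_i\varphi((w+g_i)/\sqrt2)g_i$. Then $\mathbb E[z\mid w]=\nabla H(w)$. Also $\mathbb E|z|^4\le C$, since $|z|\le\|(g_1,\dots,g_d)\|/\sqrt d$.

Draw $J$ copies of $z$ for each $\omega$, and let $\Pi$ project onto the span of all of them. The empirical second moment of the copies vanishes on the range of $I-\Pi$. Its expected Frobenius distance from $\mathbb Ezz^\top$ is at most $C/\sqrt J$. Therefore

$$\Delta=\big\|(I-\Pi)\,\mathbb E_w[\nabla H\nabla H^\top]\,(I-\Pi)\big\|$$

has mean at most $C/\sqrt J$.

We have $G_\omega(\mu)=\mathbb E_wH(w+\sqrt2\mu)$. Differentiate along the segment from $\Pi\mu$ to $\mu$, and apply Cauchy–Schwarz with the likelihood ratio of the shift. This gives

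$$|G_\omega(\mu)-G_\omega(\Pi\mu)|\le\sqrt2\,|\mu|\,e^{|\mu|^2}\sqrt\Delta.$$

The payoff of $f$ is $\mathbb E\sum_\omega\ell(u,\omega)G_\omega(Bu)$. Restrict $|Bu|$ to a large bounded range, and then take $J$ large. We may then replace $Bu$ by $\Pi Bu$ with arbitrarily small error. Since $\Pi$ is independent of $u_1$, the resulting payoff is at most $\mathbb E\operatorname{val}(B^\top\Pi B)$. The projection comes from an aided algorithm in $\mathcal C$, so (7) completes the proof. ∎

Let $p$ be the posterior of a uniform label $j\in\{1,\dots,k\}$, given $\sqrt s\,e_j+g\in\mathbb R^k$. Define

$$A(s)=\mathbb E|p|^2,\qquad m(s)=\frac{kA(s)-1}{k-1},\qquad\operatorname{opt}(s)=\mathbb E\max_jp_j.\tag{8}$$

Observing $\sqrt t\,u+g$ is equivalent to this experiment with $s=kt$.

Apply Lemma 3.1 to the payoff $2\langle u,\omega\rangle-|\omega|^2$, over all finite sets of decisions in $\mathbb R^r$. The best aided payoff is $rq_U$, for the following two reasons.

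- A rule applied to all rows gives a matrix $X$ with $2\langle U,X\rangle-|X|^2\le|\Pi U|^2$, where $\Pi$ projects onto the columns of $X$. So (7) gives the upper bound.
- For a near-optimal $\Pi$ and a reference $R$ for $U$, round the rows of $\Pi R$ to a fine net of a large ball. This gives the lower bound.

The same reasoning applies to $V$. At generic $\lambda$ we conclude that

$$q_U=m(s),\qquad q_V=\frac{\lambda\sqrt\alpha\,q_U}{1+\lambda\sqrt\alpha\,q_U},\qquad s=s(\lambda):=\frac{k\lambda q_V}{\sqrt\alpha}.\tag{9}$$

When $s>0$, eliminating the overlaps gives

$$\frac{s}{m(s)}=\lambda\,(k\lambda-\sqrt\alpha\,s).\tag{10}$$

The payoff $\mathbf 1[u=\xi_\omega]=(1+\langle u,\xi_\omega\rangle)/k$ is also affine. Thus the best aided probability of a correct label is $\operatorname{opt}(s)$. This also bounds the limiting expected accuracy of every partition computed in $\mathcal C$, because a reference for $U$ selects its best re-labeling up to an arbitrarily small loss.

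### 3.3 Convexity for many clusters

**Lemma 3.2.** *There is an absolute constant $k_0$ such that $s/m(s)$ is strictly convex on $(0,\infty)$ for all $k\ge k_0$.*

*Proof.* **Large $s$.** Constants in this part are absolute. Put $\beta=\sqrt s\ge1$, and let dots denote derivatives in $\beta$. Provided $\dot m>0$, the condition $(s/m)''>0$ reads $\ddot m/\dot m+3/\beta<2\dot m/m$. It is therefore enough to show $\dot A>0$ and

$$\ddot A/\dot A+3/\beta<2\dot A/A.\tag{11}$$

Let $N_j=g_j+G_j/\beta$, with independent standard Gaussian $g_j$ and standard Gumbel $G_j$. Let $M=\max_{j\ge2}N_j$ be attained by the pair $(g_*,G_*)$. Write $\phi,\Phi$ for the normal density and distribution function. Since $A$ is the mean posterior probability of the true label, the Gumbel representation of the softmax gives

$$A=\Pr(\beta+N_1>M)=\mathbb E\Phi(T),\qquad T=\beta+G_1/\beta-M.$$

We have $\dot T=1+(G_*-G_1)/\beta^2=2-(T+g_*)/\beta$. The value $G_*$ can only jump downward as $\beta$ grows. Let $w=\mathbb E\phi(T)$, and let $\mathbb E^*$ denote expectation reweighted by $\phi(T)/w$. Then

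$$\dot A=w\,\mathbb E^*\dot T,\qquad\ddot A\le w\,\mathbb E^*\big[-T\dot T^2-2(\dot T-1)/\beta\big].\tag{12}$$

Under $\mathbb E^*$, the density of $(T,g_*,G_1)$ is $\phi(T)\phi(g_*)$ times a log-concave function. That function is a product of two Gumbel densities and a power of the distribution function of $N_j$, all at affine arguments. Marginalization preserves log-concavity. Moreover, a log-concave factor cannot increase the centered absolute moments of a Gaussian coordinate [4, Theorem 5.1]. So $T$ and $g_*$ have bounded centered moments, and those of $\dot T$ are of scale $1/\beta$.

The reweighted law is the law conditioned on $N_1=M-\beta$, with $g_1=-T$. The function $e(x)=\mathbb E[g_j\mid N_j=x]$ has derivative $1-\operatorname{Var}(g_j\mid N_j=x)\in[0,1]$, again by [4]. Hence

$$\mathbb E^*(T+g_*)=\mathbb E^*[e(M)-e(M-\beta)]\in[0,\beta],$$

and $\tau=\mathbb E^*\dot T$ lies in $[1,2]$. With $\gamma=-\mathbb E^*T$, (12) now gives

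$$\dot A/A=\tau w/A,\qquad\ddot A/\dot A\le\tau\gamma+C(1+\gamma_+)/\beta.\tag{13}$$

Let $\varrho$ be the density of $M-N_1-\beta$. Then $A=\int_{-\infty}^0\varrho$, $w=\varrho(0)$ and $\gamma=\varrho'(0)/\varrho(0)$. This density is log-concave, since $M$ and $N_1$ are independent and log-concave. In particular $\gamma\le w/A$.

Its variance is bounded. Indeed, $M$ is distributed as $\beta^{-1}\log\sum_{j\ge2}e^{\beta g_j}+G/\beta$ with an independent Gumbel $G$, and the first term is 1-Lipschitz. So $\max\varrho\ge c$.

If $0$ lies to the left of the mode, log-concavity gives $w/A\ge\max\varrho$. If it lies to the right, integrating $-\varrho'\le\gamma_-\varrho$ from the mode to $0$ gives $w+\gamma_-\ge\max\varrho$. In either case $2w/A-\gamma\ge\max(c,\gamma_+)$. By (13), inequality (11) holds for every $k$ once $s$ exceeds an absolute constant $s_0$.

**Bounded $s$.** As a process in $s$, the posterior satisfies $dp_j=p_j\langle e_j-p,d\mathsf B_s\rangle$ for a Brownian motion $\mathsf B$. Itô's formula gives

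$$A'=A-2\,\mathbb E\sum_jp_j^3+\mathbb E|p|^4,\qquad A(0)=1/k.$$

Each of the last two expectations is the probability of an event concerning at most four labels sampled independently from $p$. For $l$ sampled labels $j_1,\dots,j_l$, differentiating an expectation in $s$ inserts the factor $\sum_{a<b}\langle e_{j_a}-p,e_{j_b}-p\rangle$. This factor is itself the average of a bounded function of $l+2$ sampled labels. Hence the first two derivatives of each probability are at most an absolute constant times that probability.

Both probabilities start at $k^{-2}$. By Gronwall's inequality, they are $O(k^{-2})$ in $C^2[0,s_0]$. Thus $kA\to e^s$ in $C^3[0,s_0]$ as $k\to\infty$, and

$$\frac{s}{(k-1)m(s)}\longrightarrow\frac{s}{e^s-1}\quad\text{in }C^2[0,s_0].$$

The limit has strictly positive second derivative. ∎

### 3.4 Plurality consensus function

**Lemma 3.3.** *Suppose a bounded number of partitions has been computed, and a split-off copy of the data with positive strength is still unused. For each $\varepsilon>0$, a polynomial-time consensus function is at least as accurate as the best of these partitions, up to $\varepsilon$, with probability tending to one.*

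*Proof.* Let $\Xi$ be the indicator matrix of the cells of the common refinement, and put $T=\Xi^\top U/n$. Suppose cell $b$ has $n_b$ objects, of which $n_{bj}$ belong to true cluster $j$. Then $(T\xi_j)_b=(kn_{bj}-n_b)/n$.

Split the unused copy into $Y^{(0)},\dots,Y^{(k)}$, each with parameter $\theta_0$. For $1\le l\le k$, put

$$t_i^{(l)}=\frac{\Xi^\top Y^{(0)}y_i^{(l)}}{\theta_0^2nd}.$$

Given $U,V,\Xi,Y^{(0)}$, these vectors are independent and Gaussian. With probability tending to one, their means are $Tu_i+o(1)$ and their covariances are bounded. So for every $l\le k$,

$$\frac1n\sum_it_i^{(1)}\otimes\cdots\otimes t_i^{(l)}=\frac1k\sum_j(T\xi_j)^{\otimes l}+o_P(1).$$

These moments determine the multiset $\{T\xi_j\}$, by Newton's identities in every direction. The inverse map is uniformly continuous, by compactness. A finite grid search therefore estimates the table $(n_{bj}/n)$ to any fixed precision, up to the order of its columns.

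Give each cell its estimated plurality label. This is within $\varepsilon$ of the best labeling that is constant on cells. Every re-labeled member of the ensemble is such a labeling. ∎

### 3.5 Analysis of the general problem

Let $\lambda<\lambda'$, and apply Theorem 2.5 with target strength $\lambda_1=(\lambda+\lambda')/2$. It gives $q_V(\lambda_1)>0$. Choose a generic $\lambda_2\in(\lambda_1,\lambda')$. Then $s_2=s(\lambda_2)$ is positive.

At any generic $\lambda_3\in[\lambda_2,\lambda')$, some aided rule labels objects correctly with probability at least $\operatorname{opt}(s(\lambda_3))-\varepsilon$. Apply it to all rows with the same hints. The resulting partition has accuracy at least $\operatorname{opt}(s(\lambda_3))-2\varepsilon$ with probability at least $\varepsilon$. Lemmas 2.1 and 2.2 then give a bounded ensemble, computed without hints at a strength below $\lambda'$. Its best member has expected accuracy at least

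$$\operatorname{opt}(s(\lambda_3))-4\varepsilon.\tag{14}$$

For small $\varepsilon$, this exceeds $1/k$ by a constant.

Now let $k\ge k_0$. At any strength $\tilde\lambda>\lambda_2$, the left side of (10) is smaller than the right side at $s_2$, and larger for large $s$. By Lemma 3.2, there is exactly one root $s^*(\tilde\lambda)>s_2$, and it depends continuously on $\tilde\lambda$. Monotonicity gives $s(\tilde\lambda)\ge s_2$, so $s(\tilde\lambda)=s^*(\tilde\lambda)$ at generic strengths.

The class of all algorithms has overlaps at least as large as those of $\mathcal C$, and it also satisfies (10). It therefore has the same root. Approaching $\lambda'$ from above shows that no algorithm has limiting expected accuracy above $\operatorname{opt}(s^*(\lambda'))$. Letting $\lambda_3$ approach $\lambda'$ in (14) shows that our ensemble comes arbitrarily close to this value.

For every free ultrafilter, we have thus found an ensemble algorithm that meets the desired bound on a set of values of $n$ belonging to that ultrafilter. Finitely many of these sets cover all large $n$, since otherwise their complements would extend to a free ultrafilter. Pool the corresponding ensembles and apply Lemma 3.3. This proves the main result.

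**Theorem 3.4.** *Consider the balanced mixture with fixed $k\ge2$ and $\alpha$. Fix $p_0>0$ and $0<\lambda<\lambda'$. There are $\eta,K>0$ such that the following holds whenever $\mathcal A$ satisfies (T), (P) or (C) at strength $\lambda$.*

*(a) Some algorithm using $n^{O(\log n)}$ operations and calls to $\mathcal A$ has expected accuracy at least $1/k+c$ at strength $\lambda'$, for a constant $c>0$ and all large $n$.*

*(b) Let $k\ge k_0$ and $\varepsilon>0$. Then some such algorithm has expected accuracy within $\varepsilon$ of the best attainable at strength $\lambda'$ with unlimited computation, for all large $n$.*

The order $n^{-1/2}$ in (P) cannot be lowered. The statistic $\langle y_1,y_2\rangle/\sqrt d$ has bounded second moment and correlation $r\theta^2\sqrt d\asymp n^{-1/2}$ at every positive strength. At small strengths, however, (9) and $m(s)\le Cs$ force $s=0$ even for unlimited algorithms, so no partition has a constant advantage.

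The converse of (a) is elementary. Compute a partition $X$ from one split-off copy, and evaluate $|Y'^\top X|^2/|X|^2$ on another. This statistic is $d+o_P(n)$ for pure noise. When $X$ has a constant advantage, it exceeds $d+cn$ with probability tending to one. So detection with constant power and vanishing false alarm rate has the same quasi-polynomial-time threshold as clustering with constant advantage. For $k\ge k_0$, nearly Bayes-optimal clustering is possible in quasi-polynomial time everywhere above that threshold.

## 4 Conclusion

We have shown that an ensemble can strengthen an arbitrary weak algorithm on a high-dimensional balanced Gaussian mixture, with no model for its errors. After an arbitrarily small increase in signal, a test for the presence of clusters yields a partition with constant advantage. For large $k$, it yields a nearly optimal one.

The result does not locate the computational threshold. Three questions also remain open: whether polynomially many runs suffice, whether $n^{-1/4}$ in condition (C) can be lowered toward $n^{-1/2}$, and whether optimality holds for every $k$.
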